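\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theoremintro}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\cut}{\mathbf{cut}}
\newcommand{\cost}{\mathbf{cost}}
\newcommand{\price}{\mathbf{price}}
\newcommand{\opt}{\mathbf{OPT}}
\newcommand{\vol}{\mathbf{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Graph Clustering for All Null Models:\\ Sublogarithmic Approximation from Subexponentially Many Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parametric graph clustering balances the edges between clusters against a penalty for every pair of nodes placed together. When these penalties depend on one resolution parameter, logarithmically many clusterings approximate all of its values. We let the whole penalty matrix, or null model, vary. How many cuts must be fixed in advance so that, for every null model, some of them combine into a good clustering, if each cut used is paid for in full? Tree decompositions give ratio $O(\log n)$ with polynomially many cuts.

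For $\exp(C\log^5 n)\le N\le 2^n$, with $C$ an absolute constant, we show that every weighted graph has a family of $N$ cuts with ratio $O(\log^{3/2} n/\log\log N)$. In particular, $2^{n^\eta}$ cuts give ratio $O(\sqrt{\log n}/\eta)$ for each fixed $\eta\in(0,1)$. For graphs excluding a fixed minor the ratio is $O(\log n/\log\log N)$, and we prove a matching lower bound on series-parallel graphs. A slightly weaker lower bound holds on general graphs when only node weights and the resolution vary.

The upper bound is constructive. It yields $O(\sqrt{\log n}/\eta)$-approximations in time $2^{O(n^\eta)}$ for arbitrarily weighted correlation clustering, for multicut, and for minimum bisection with exact balance.
\end{abstract}

\section{Introduction}
A clustering objective with a resolution parameter is a whole family of optimization problems on one graph. Gan, Gleich, Veldt, Wirth and Zhang~\cite{gan} asked how many solutions are needed to serve the entire family. For their LambdaPrime objective, they showed that $\Theta(\log n)$ clusterings are necessary in the worst case, and sufficient, for a constant-factor approximation at every resolution. They also computed a family of this size with ratio $O(\log n)$.

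The resolution is only one of the choices a user makes. Node weights, which are treated in the appendix of~\cite{gan}, are another. More generally, the user decides how strongly each pair of nodes should repel. We study what a precomputed family can achieve when all of these choices are left open.

\subsection{Clustering with a Null Model}
Let $G$ be a graph on a set $V$ of $n$ nodes, with capacities $c_{uv}\ge0$. A \emph{null model} assigns a penalty $\lambda_{uv}\ge0$ to each pair. The cost of a clustering $\mathcal C$ is
\begin{equation}\label{eq:obj}
\cost(\mathcal C)=\sum_{u<v\text{ separated}}c_{uv}+\sum_{u<v\text{ together}}\lambda_{uv},
\end{equation}
and $\opt$ is its minimum. LambdaPrime is the case $\lambda_{uv}=\lambda$, and its node-weighted form is $\lambda_{uv}=\lambda\pi_u\pi_v$. With degrees as node weights, the optimal clusterings are those of modularity with a resolution parameter. Penalizing only non-edges gives LambdaCC~\cite{vgw}, up to scaling. In full generality, \eqref{eq:obj} is weighted correlation clustering~\cite{bbc}, which includes multicut. The best known polynomial-time ratio for it is $O(\log n)$~\cite{gvy,cgw,defi}, and this is the rounding guarantee used in~\cite{gan}.

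\subsection{Families for All Null Models}
Storing whole clusterings is hopeless here. On a perfect matching, a null model can force any $\lfloor n/(4\alpha)\rfloor$ edges to be cut, so ratio $\alpha$ requires $2^{\Omega(n/\alpha)}$ clusterings. We therefore store cuts and allow them to be combined.

Let $\cut(A)$ be the capacity leaving $A\subseteq V$. A collection $\mathcal A$ of sets defines a clustering, in which two nodes are together if no member of $\mathcal A$ separates them. Put
\[
\price(\mathcal A)=\sum_{A\in\mathcal A}\cut(A)+\sum_{u<v\text{ together}}\lambda_{uv}.
\]
The price is at least the cost of that clustering. Each cut has to be charged in full, since otherwise the $n$ singletons would express every clustering at no loss.

\begin{definition}
A family $\mathcal F$ of subsets of $V$ has \emph{quality} $\alpha\ge1$ for a class of null models if, for every null model in the class, some $\mathcal A\subseteq\mathcal F$ has $\price(\mathcal A)\le\alpha\,\opt$. If no class is named, we mean all null models.
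\end{definition}

If $\mathcal F$ consists of the clusters of a dendrogram, choosing $\mathcal A$ means deleting edges of the tree. R\"acke's tree decompositions~\cite{racke} give a polynomial-size family of quality $O(\log n)$. The family of all sets has quality $2$. Our subject is the range between these two.

\subsection{Overview of Contributions}
Logarithms are natural unless a base is shown, and $C$ is a sufficiently large absolute constant.

\paragraph*{Families of Sublogarithmic Quality}
\begin{theoremintro}(Section~\ref{sec:family}, Theorem~\ref{thm:family}.)
Let $\exp(C\log^5n)\le N\le2^n$. Every weighted graph has a family of at most $N$ sets with quality $O(\log^{3/2}n/\log\log N)$. If the graph excludes a $K_h$ minor, the quality is $O_h(\log n/\log\log N)$.
\end{theoremintro}
Thus $2^{n^{o(1)}}$ cuts achieve quality $O(\sqrt{\log n}\log\log n)$ on every graph. On graphs with a fixed excluded minor, $2^{n^\eta}$ cuts achieve constant quality for any fixed $\eta>0$.

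The proof starts from a random cut and reveals it on a few nodes. Wherever the cut is still unpredictable, a heat-flow argument shows that the graph splits cheaply into much smaller pieces. We then recurse on the pieces.

\paragraph*{Lower Bounds for Arbitrary Families}
\begin{theoremintro}(Section~\ref{sec:lower}, Theorems~\ref{thm:planar} and~\ref{thm:cube}.)
Let $N\ge n\ge4$. There is an $n$-node series-parallel graph on which every family of $N$ sets has quality $\Omega(\log n/\log\log N)$. There is also a weighted $n$-node graph on which the quality $\alpha$ of every such family, for node-weighted LambdaPrime alone, satisfies $\alpha\log(2\alpha)=\Omega(\log n/\log\log N)$.
\end{theoremintro}
These bounds assume no tree structure. In the range of $N$ covered by the first theorem, the trade-off is therefore determined up to a constant for $K_h$-minor-free graphs with fixed $h\ge4$, and up to a factor $O(\sqrt{\log n})$ for all graphs. No quasi-polynomial family improves on R\"acke's worst-case guarantee by more than a factor $O(\log\log n)$. Constant quality needs $2^{n^{\Omega(1)}}$ cuts even if only node weights and the resolution vary.

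\paragraph*{Approximation Algorithms}
\begin{theoremintro}(Section~\ref{sec:alg}, Theorems~\ref{thm:cc} and~\ref{thm:bisect}.)
Let $\exp(C\log^5n)\le N\le2^n$. Weighted correlation clustering (by a randomized algorithm) and minimum bisection (with exact balance) can be approximated within $O(\log^{3/2}n/\log\log N)$ in time polynomial in $N$ and the input length.
\end{theoremintro}
The ratio is $O(\sqrt{\log n}/\eta)$ in time $2^{O(n^\eta)}$, and $O(\sqrt{\log n}\log\log n)$ in time $2^{n^{o(1)}}$. To our knowledge, no ratio $o(\log n)$ was known for either problem, or for multicut, in time $2^{n^{o(1)}}$. We do not claim an improvement in polynomial time.

\section{Labelings and Pins}\label{sec:prelim}
Throughout, $\eps=n^{-2}$, and $K$ is a parameter with $2^{24}\le K\le n$. We sometimes work in a contraction of $G$, and $n$ then still denotes the original number of nodes.

\subsection{Pseudo-Labelings}
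We analyze random labelings $z:V\to\{1,\dots,q\}$ with $q\le n$. For the algorithms, we need the usual sum-of-squares relaxation of this notion. A \emph{pseudo-labeling of level $\ell$} is a linear functional $\E$ on the span of the functions of at most $2\ell$ labels, such that $\E1=1$, and $\E g^2\ge0$ whenever $g$ is a sum of functions of at most $\ell$ labels.

Every random labeling is a pseudo-labeling. Conversely, a pseudo-labeling induces a true joint distribution on any $\ell$ labels, and every probability below refers to such a distribution. One can optimize over pseudo-labelings by a semidefinite program of size $n^{O(\ell)}$. As is customary, we describe algorithms with exact semidefinite programming and real arithmetic. The existence results do not depend on this convention.

Given a pseudo-labeling of level $\ell\ge3$, set $d(u,u)=0$ and define
\[
d(u,v)=\Pr[z_u\ne z_v]+\eps\quad(u\ne v),\qquad
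\vol=\sum_{u<v}c_{uv}d(u,v),\qquad
m_u=\frac{\vol}{n}+\sum_vc_{uv}d(u,v).
\]
Then $d$ is a metric. We assume that the graph has an edge, so $\vol>0$. Writing $m(A)=\sum_{u\in A}m_u$, we have $m(V)\le3\vol$ and $m_u\ge m(V)/(3n)$.

\subsection{Revealing a Few Labels}
Let $P$ be a set of at most $\ell-2$ nodes, called \emph{pins}. Let $e_a$ be the $a$th unit vector of $\mathbb R^q$, and put
\[
p_v=\E[e_{z_v}\mid z_P],\qquad x_v=e_{z_v}-p_v,\qquad \sigma^P(v)=\|x_v\|^2=\E\big[1-|p_v|_2^2\big].
\]
On assignments of probability zero, $p_v$ is an arbitrary probability vector. The residuals $x_v$ lie in a common Hilbert space with inner product $\ip{x}{y}=\E[x\cdot y]$. When $x_v\ne0$, write $\hat x_v=x_v/\|x_v\|$. The number $\sigma^P(v)\in[0,1]$ measures how unpredictable $z_v$ remains once the pins are revealed.

\begin{lemma}\label{lem:facts}
For all $u,v$,
\[
\|x_u-x_v\|^2\le2d(u,v),\qquad \E|p_u-p_v|_1\le2d(u,v),\qquad|\sigma^P(u)-\sigma^P(v)|\le4d(u,v).
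\]
Adding a pin never increases $\sigma^P(v)$. If $x_u,x_v\ne0$, then $\sigma^{P\cup\{u\}}(v)\le\sigma^P(v)\,(1-\ip{\hat x_u}{\hat x_v}^2)$.
\end{lemma}
\begin{proof}
Conditional expectation is an orthogonal projection and a contraction in $L_1$. Applying this to $e_{z_u}-e_{z_v}$ gives the first two bounds. The third follows from $\big||p_u|_2^2-|p_v|_2^2\big|\le2|p_u-p_v|_1$. Pinning $u$ subtracts from $x_v$ its projection onto the functions of $z_{P\cup\{u\}}$, and $x_u$ is one of these functions. The remaining claims follow by Pythagoras.
\end{proof}

The next lemma is a multiplicative form of the correlation-reduction argument of~\cite{brs,rt}.

\begin{lemma}\label{lem:pin}
Let $U\subseteq V$ be nonempty, and let $\ell$ be large enough for the pins below. By adding at most $2K^2\log(2/\eps)$ pins to $P$, we can ensure that
\begin{equation}\label{eq:spread}
\sum_{v\in U:\ \sigma^P(v)>\eps}m_v\ip{\hat x_u}{\hat x_v}^2\le\frac{m(U)}{K^2}
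\qquad\text{for all $u\in U$ with $\sigma^P(u)>\eps$.}
\end{equation}
\end{lemma}
\begin{proof}
While some $u$ violates~\eqref{eq:spread}, pin it. The potential $\sum_{v\in U}m_v\log(\sigma^P(v)+\eps)$ lies between $m(U)\log\eps$ and $m(U)\log2$. By Lemma~\ref{lem:facts}, no term increases, and a term with $\sigma^P(v)>\eps$ drops by at least $m_v\ip{\hat x_u}{\hat x_v}^2/2$. Each step therefore lowers the potential by more than $m(U)/(2K^2)$.
\end{proof}

\section{Splitting Unpredictable Regions}\label{sec:split}
Condition~\eqref{eq:spread} says that the residuals point in many directions. We show that this forces the graph to have small sparse sets. Call a nonempty set $B$ a \emph{$\rho$-band} if $\rho>0$ and $\rho/4\le\|x_v\|^2\le\rho$ for all $v\in B$. Write $c(A,A')$ for the capacity between disjoint sets $A$ and $A'$.

\subsection{Finding One Sparse Set}
\begin{lemma}\label{lem:heat}
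Let $B$ be a $\rho$-band with $\sum_{u,v\in B}m_um_v\ip{\hat x_u}{\hat x_v}^2\le m(B)^2/K$. Then some nonempty $T\subseteq B$ satisfies $m(T)\le K^{-1/4}m(B)$ and
\[
c(T,B\setminus T)\le\frac{200\sqrt{\log n}}{\rho\log K}\;m(T)\log\frac{m(B)}{m(T)}.
\]
\end{lemma}
\begin{proof}
Divide $c$ and $m$ by $m(B)$, so that $m(B)=1$. All sums below range over $B$, and norms of functions are taken in $L_2(m)$. Define
\[
\En(f,g)=\sum_{u<v}\frac{c_{uv}}{d(u,v)}\,(f(u)-f(v))(g(u)-g(v)).
\]
Let $L$ be the self-adjoint operator with $\ip{f}{Lg}=\En(f,g)$. It generates a reversible random walk. Let $\phi_t^a=e^{-tL}(\mathbf 1_a/m_a)$ be the density at time $t$ of the walk started at $a$. It is nonnegative, and $\sum_vm_v\phi_t^a(v)=1$. The choice of $m$ gives, for every $f\ge0$,
\begin{equation}\label{eq:mass}
\sum_{u<v}c_{uv}d(u,v)\,(f(u)+f(v))\le\sum_um_uf(u).
\end{equation}

\paragraph*{Step 1: The walk moves slowly.}
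Let $\Delta(t)=\sum_{a,v}m_am_v\phi_t^a(v)d(a,v)$ be the mean distance traveled. We claim that
\begin{equation}\label{eq:speed}
\Delta(t)\le\sqrt{(t\log n)/2}.
\end{equation}
This is a form of the classical inequality between speed and entropy~\cite{var,kl}. Put $J(t)=\sum_{a,v}m_am_v\phi_t^a(v)\log\phi_t^a(v)$. Then $J\ge0$ by Jensen's inequality, and $J(0)=\sum_am_a\log(1/m_a)\le\log n$. For $t>0$ we have $-J'(t)=\sum_am_a\En(\phi_t^a,\log\phi_t^a)$. Here each term is evaluated on the connected component of $a$, where $\phi_t^a$ is positive.

Fix $a$ and $t>0$, and write $\phi=\phi_t^a$. The triangle inequality, Cauchy--Schwarz, \eqref{eq:mass} and the bound $(r-s)(\log r-\log s)\ge2(r-s)^2/(r+s)$ give
\[
-\En(\phi,d(a,\cdot))\le\sum_{u<v}c_{uv}|\phi(u)-\phi(v)|
\le\bigg(\sum_{u<v}\frac{c_{uv}}{d(u,v)}\frac{(\phi(u)-\phi(v))^2}{\phi(u)+\phi(v)}\bigg)^{1/2}
\le\sqrt{\En(\phi,\log\phi)/2}.
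\]
Averaging over $a$ gives $\Delta'(t)\le\sqrt{-J'(t)/2}$. Since $\Delta(0)=0$, integration and Cauchy--Schwarz yield~\eqref{eq:speed}.

\paragraph*{Step 2: There are many small eigenvalues.}
Let $t_0=\rho^2/(128\log n)$, so that $\Delta(t_0)\le\rho/16$. View $x$ as a vector-valued function on $B$, on which operators act coordinatewise. By Lemma~\ref{lem:facts},
\[
\ip{x}{(I-e^{-t_0L})x}=\frac12\sum_{a,v}m_am_v\phi_{t_0}^a(v)\|x_a-x_v\|^2\le\frac\rho{16}.
\]
Let $\Pi$ project onto the eigenfunctions of $L$ with eigenvalue at most $1/t_0$. Since $1-e^{-1}>1/2$, we get $\|(I-\Pi)x\|^2\le\rho/8$. As $\|x\|^2\ge\rho/4$, it follows that $\|\Pi x\|^2\ge\rho/8$.

Let $Q$ be the operator on $L_2(m)$ with kernel $\ip{x_u}{x_v}$. By hypothesis, its Hilbert--Schmidt norm is at most $\rho/\sqrt K$. Hence
\[
\rho/8\le\|\Pi x\|^2=\operatorname{tr}(\Pi Q)\le\sqrt{\operatorname{rank}\Pi}\cdot\rho/\sqrt K,
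\]
and $\operatorname{rank}\Pi\ge K/64$.

\paragraph*{Step 3: Some density is concentrated and smooth.}
We adapt the trace argument of~\cite{abs,ow}, choosing the time so that the cost is proportional to the reduction in size. Put
\[
w=\log K,\qquad Z(t)=\operatorname{tr}e^{-2tL}=\sum_am_a\|\phi_t^a\|^2,\qquad y(t)=\log Z(t).
\]
For $t\le t_1=t_0w/8$, Step 2 gives $y(t)\ge3w/4-\log64\ge w/2$, because $K\ge2^{24}$. So $1/y$ stays in $(0,2/w]$ on $[0,t_1]$. By the mean value theorem, some $t\in(0,t_1)$ has $-y'/y^2\le2/(wt_1)$. Fix this $t$. Since $-Z'=2\sum_am_a\En(\phi_t^a,\phi_t^a)$, we obtain
\[
\sum_am_a\En(\phi_t^a,\phi_t^a)\le\Lambda Z,\qquad\text{where }\Lambda=\frac{8y^2}{t_0w^2}.
\]
The $m$-average of $\|\phi_t^a\|^2-\En(\phi_t^a,\phi_t^a)/(2\Lambda)$ is thus at least $Z/2$. Some $\phi=\phi_t^a$ therefore has both $\|\phi\|^2\ge Z/2$ and $\En(\phi,\phi)\le2\Lambda\|\phi\|^2$.

\paragraph*{Step 4: Taking a level set.}
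Let $f=\max\{\phi-Z/8,0\}$. Its support has measure at most $8/Z$. Also $\|f\|^2\ge\|\phi\|^2-Z/4\ge\|\phi\|^2/2$, so $\En(f,f)\le4\Lambda\|f\|^2$. Cauchy--Schwarz and~\eqref{eq:mass} give
\[
\sum_{u<v}c_{uv}|f(u)^2-f(v)^2|\le\sqrt{\En(f,f)}\cdot\sqrt2\,\|f\|\le\sqrt{8\Lambda}\,\|f\|^2.
\]
Integrating over the level sets of $f^2$, we find a nonempty $T$ in the support of $f$ with $c(T,B\setminus T)\le\sqrt{8\Lambda}\,m(T)$. Finally,
\[
\log\frac1{m(T)}\ge y-\log8\ge\frac y2\ge\frac w4,\qquad\sqrt{8\Lambda}\le\frac{100\,y\sqrt{\log n}}{\rho w}.
\]
These bounds prove the lemma.
\end{proof}

The proof is constructive. Since $d\ge\eps$ off the diagonal, $\|L\|\le2/\eps^2$. A search over polynomially many times $t$, nodes $a$ and level sets therefore finds a set $T$ as in the lemma, with at most a constant-factor loss in the capacity bound.

\subsection{Splitting a Whole Band}
For graphs with an excluded minor, we use the following theorem of Klein, Plotkin and Rao~\cite{kpr}, in the form given in~\cite{ft}. Given a $K_h$-minor-free graph with edge lengths and $\delta>0$, one can sample in polynomial time a partition whose parts have diameter at most $\delta$ in the shortest-path metric of the graph, such that an edge of length $l$ is cut with probability $O_h(l/\delta)$.

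From now on, $\gamma\ge1$ denotes a quantity that is $O(\sqrt{\log n})$ in general, and $O_h(1)$ if the graph is $K_h$-minor-free.

\begin{lemma}\label{lem:split}
Suppose that~\eqref{eq:spread} holds for $U$. Let $B\subseteq U$ be a $\rho$-band on which $\sigma^P>\eps$. Then $B$ can be partitioned into parts $T$ with $m(T)\le K^{-1/4}m(U)$, such that the capacity between parts is at most
\[
\frac{\gamma}{\rho\log K}\sum_Tm(T)\log\frac{m(U)}{m(T)}.
\]
\end{lemma}
\begin{proof}
Let $B'$ be the set of nodes not yet removed, initially $B$. As long as $m(B')>m(U)/K$, condition~\eqref{eq:spread} gives
\[
\sum_{u,v\in B'}m_um_v\ip{\hat x_u}{\hat x_v}^2\le m(B')m(U)/K^2\le m(B')^2/K.
\]
So we may apply Lemma~\ref{lem:heat} to $B'$ and remove the resulting set. Whatever remains at the end is the last part. This proves the general case.

In the minor-free case, apply the quoted theorem to the subgraph induced by $B$, with lengths $d$ and $\delta=\rho/8$. Some outcome cuts capacity $O_h(m(B)/\rho)$. Two nodes in one part have $\|x_u-x_v\|^2\le\rho/4$, and hence $\ip{\hat x_u}{\hat x_v}\ge1/2$. By~\eqref{eq:spread}, each part has measure at most $4m(U)/K^2$. In particular $\log(m(U)/m(T))\ge\log K$, and the bound follows.
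\end{proof}

\section{The Pinning Tree}\label{sec:tree}
We now alternate pinning and splitting. Put
\[
\ell=\lceil C_0K^2\log^2n\rceil,\qquad\beta=\gamma\log n/\log K,
\]
where $C_0$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:tree}
For every pseudo-labeling of level $\ell$, there is a rooted tree of nonempty subsets of $V$ with $O(\log n/\log K)$ levels. The root is $V$, and the children of each internal set partition it. Each set $U$ has a number $\rho_U$, with $\rho_V=1$. Each internal set $U$ has at most $\ell-2$ pins $P_U$, which include those of its parent, and a subset $U^-$ that is a union of children. The following properties hold.
\begin{enumerate}
\item[(a)] If $T$ is a child of $U$, then $\sigma^{P_U}\le\rho_T$ on $T$.
\item[(b)] A child $T\subseteq U^-$ has $\rho_T\le\rho_U/2$, and every other child has $\rho_T=\rho_U$. Leaves have $\rho\le4\eps$.
\item[(c)] Summing over all unordered pairs of siblings,
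\[
W:=\sum_{\{T,T'\}}(\rho_T+\rho_{T'})\,c(T,T')=O(\beta)\,\vol.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
A set $U$ is a leaf if $\rho_U\le4\eps$. Otherwise, extend the pins of its parent (none, at the root) to a set $P_U$ by Lemma~\ref{lem:pin}, and write $\sigma=\sigma^{P_U}$. By (a) for the parent and monotonicity, $\sigma\le\rho_U$ on $U$.

\paragraph*{Construction of the children.}
Let $s\ge1$ be the least integer with $2^{-s}\rho_U\le4\eps$. For $\theta\in[1/2,1]$, set $\tau_0=\rho_U$, and $\tau_j=\theta2^{-j}\rho_U$ for $1\le j\le s$. Then $\eps<\tau_s\le4\eps$. Partition $U$ into
\[
B_j=\{v\in U:\tau_{j+1}<\sigma(v)\le\tau_j\}\quad(0\le j<s),\qquad B_s=\{v\in U:\sigma(v)\le\tau_s\}.
\]
For $j<s$, each nonempty $B_j$ is a $\tau_j$-band. Split it by Lemma~\ref{lem:split}, and make each part a child with number $\tau_j$. If $B_s$ is nonempty, it becomes a leaf with number $\tau_s$. Let $U^-=U\setminus B_0$. Properties (a) and (b) are immediate.

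Each internal child has measure at most $K^{-1/4}m(U)$, and each node has measure at least $m(V)/(3n)$. So there are $O(\log n/\log K)$ levels. Along any path, the total number of pins is $O(K^2\log^2n)$.

\paragraph*{Edges between different sets $B_j$.}
Choose $\theta$ uniformly, and consider $u,v\in U$ with $\sigma(u)<\sigma(v)$. We claim that they fall in different sets $B_j$ with probability at most $4(\sigma(v)-\sigma(u))/\sigma(v)$. This is trivial if $\sigma(u)\le\sigma(v)/2$. Otherwise, note that the $\tau_j$ with $j\ge1$ are uniform on the intervals $[2^{-j-1}\rho_U,2^{-j}\rho_U]$, which have disjoint interiors. Any of these intervals that meets $[\sigma(u),\sigma(v))$ has length at least $\sigma(v)/4$. A union bound proves the claim.

When $u$ and $v$ fall in different sets $B_j$, the numbers of their two children sum to at most $8\sigma(v)$. By Lemma~\ref{lem:facts}, the expected contribution of the pair to $W$ is at most $128\,c_{uv}d(u,v)$. Fix a $\theta$ for which the total over the pairs in $U$ is at most its expectation. The sets on one level are disjoint, so these edges contribute $O(\vol)$ per level.

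\paragraph*{Edges within one set $B_j$.}
By Lemma~\ref{lem:split}, these contribute at most $2\gamma/\log K$ times
\[
\sum_U\ \sum_{T\text{ child of }U}m(T)\log\frac{m(U)}{m(T)}\le\sum_vm_v\log\frac{m(V)}{m_v}\le3\vol\log(3n).
\]
The first inequality follows by telescoping along the path of each node. This proves (c).
\end{proof}

Given the pseudo-labeling, the tree can be computed in time $n^{O(\ell)}$, since each $\theta$ has only polynomially many relevant values. In the minor-free case the computation is randomized.

\section{Small Families of Cuts}\label{sec:family}
\subsection{Writing a Set as a Sequence of Corrections}
Consider binary labels, so that $z\in\{0,1\}^V$ is the indicator of a set $S$. Fix the tree of Theorem~\ref{thm:tree} and a threshold $\vartheta\in[1/3,2/3]$. For each internal set $U$, define the prediction
\[
f_U(v)=\mathbf 1\big[\Pr(z_v=1\mid z_{P_U})>\vartheta\big].
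\]
We adopt this prediction only on $U^-$, where the error bound has halved. This restriction is what keeps the boundary of a piece from being paid for again at every later level.

Formally, put $g_V=0$. For a child $T$ of $U$, let $g_T$ be the restriction of $f_U$ to $T$ if $T\subseteq U^-$, and the restriction of $g_U$ otherwise. Define
\[
D_U=\{v\in U^-:f_U(v)\ne g_U(v)\},\qquad R=\{v:g_T(v)\ne z_v,\text{ where $T$ is the leaf containing $v$}\}.
\]
The set $D_U$ depends on $S$ only through $z_{P_U}$. Along the path of a node $v$, the prediction for $v$ changes exactly at the sets $U$ with $v\in D_U$. Hence $S$ is the symmetric difference of the sets $D_U$ and the singletons of $R$. In particular, every pair separated by $S$ is separated by one of these sets. Their total capacity is
\[
\Phi(S)=\sum_U\cut(D_U)+\sum_{v\in R}\cut(\{v\}),
\]
which is a sum of functions of at most $\ell$ labels.

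\begin{lemma}\label{lem:price}
For some threshold $\vartheta$, we have $\E\,\Phi=O(\beta)\,\vol$.
\end{lemma}
\begin{proof}
Choose $\vartheta$ uniformly. If the conditional probability that $z_v=1$ is $p$, then $f_U(v)$ is wrong with conditional probability at most $3p(1-p)$, for every allowed threshold. Since $\sigma^{P_U}(v)=\E[2p(1-p)]$, we get $\Pr[f_U(v)\ne z_v]\le2\sigma^{P_U}(v)$. Induction using (a) and (b) then gives, for $v\in U$,
\[
\Pr[g_U(v)\ne z_v]\le2\rho_U,\qquad\Pr[v\in D_U]\le4\rho_U.
\]

Lemma~\ref{lem:facts} gives $\Pr[f_U(u)\ne f_U(v)]\le3d(u,v)$. The same bound holds for $g_U$, which is either zero or the restriction of a single earlier prediction. An edge with both ends in $U^-$ is therefore cut by $D_U$ with probability at most $6d(u,v)$. Such edges contribute at most $6\vol$ per level.

Next consider edges with exactly one end in $U^-$. Each is cut by $D_U$ with probability at most $4\rho_U$. Fix such an edge $uv$, and let $T\ni u$ and $T'\ni v$ be the siblings that separate its ends. If $U$ is their parent, then $\rho_U$ equals $\rho_T$ or $\rho_{T'}$ by (b). Every other relevant $U$ lies on the path from $T$ to the leaf of $u$, or on the path from $T'$ to the leaf of $v$. On the first path, $\rho$ never increases, and it at least halves after each $U$ with $u\in U^-$. The relevant numbers $\rho_U$ on this path thus sum to at most $2\rho_T$, and likewise for $T'$. So all such edges together contribute at most $12W$.

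Finally, $\Pr[v\in R]\le8\eps$. The singletons contribute at most $16\eps\sum_{u<v}c_{uv}\le16\vol$. Property (c) completes the proof.
\end{proof}

\subsection{From One Distribution to All Sets}
\begin{theorem}\label{thm:family}
Let $\exp(C\log^5n)\le N\le2^n$. Every weighted graph has a family of at most $N$ sets with quality $O(\log^{3/2}n/\log\log N)$. If the graph is $K_h$-minor-free, the quality is $O_h(\log n/\log\log N)$. The family can be constructed in time polynomial in $N$ and the input length, using randomization in the minor-free case.
\end{theorem}
\begin{proof}
Take $K=(\log N)^{1/5}$. For large $C$, we have $2^{24}\le K\le n$, and each bound $n^{O(\ell)}$ on the size of the family below is at most $N$. The claimed qualities are $O(\beta)$.

It suffices to build a family with the following property:
\begin{quote}
$(*)$ For every $S\subseteq V$, some members of the family, of total capacity $O(\beta)\cut(S)$, together separate every pair that $S$ separates.
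\end{quote}
Indeed, apply $(*)$ to each cluster of an optimal clustering. The chosen sets define a refinement of that clustering, so the penalty term does not increase. Their total capacity is $O(\beta)$ times the capacity between its clusters.

Include the connected components of $G$ in the family. They handle all $S$ with $\cut(S)=0$. For any other $S$, let $\kappa$ be the power of two with $\kappa/2<\cut(S)\le\kappa$. Since $\cut(S)$ is within a factor $n^2$ of some capacity, there are only $O(n^2\log n)$ values of $\kappa$ to consider.

Fix $\kappa$ and contract all edges of capacity greater than $\kappa$. The set $S$ cuts none of these edges, and contraction preserves an excluded minor. If no edge remains, there is no set to handle for this $\kappa$. The total remaining capacity is at most $n^2\kappa/2$.

Let $\mathcal K$ be the convex set of binary pseudo-labelings of level $\ell$ on the contracted graph with $\E\,\cut(S)\le\kappa$. Each has $\vol\le3\kappa/2$. By Lemma~\ref{lem:price}, each point of $\mathcal K$ yields a tree whose function $\Phi$ has value $O(\beta)\kappa$ at that point.

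We use as coordinates the values of $\E$ on the characters $(-1)^{\sum_{v\in I}z_v}$ with $|I|\le2\ell$. These values lie in $[-1,1]$ by Cauchy--Schwarz, so $\mathcal K$ has Euclidean diameter $n^{O(\ell)}$. Each $\Phi$ is a linear function of these coordinates. By Parseval's identity, its gradient has norm at most $\max_S\Phi(S)\le n^{O(1)}\kappa$.

Run projected online gradient ascent on $\mathcal K$. In round $i$, build the tree for the current point $\E_i$, and use its function $\Phi_i$ as the gain. Zinkevich's theorem~\cite{zink} bounds the regret after $r$ rounds by $O(\sqrt r)$ times the product of the diameter and the gradient bound. So for some $r=n^{O(\ell)}$,
\[
\frac1r\sum_{i\le r}\E\,\Phi_i\le\frac1r\sum_{i\le r}\E_i\Phi_i+\kappa=O(\beta)\kappa\qquad\text{for every }\E\in\mathcal K.
\]
Each actual set $S$ with $\cut(S)\le\kappa$ is a point of $\mathcal K$. Hence
\begin{equation}\label{eq:sometree}
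\Phi_i(S)=O(\beta)\kappa\qquad\text{for some }i\le r.
\end{equation}

Add to the family the singletons of the contracted graph. For each of the $r$ trees, also add every set $D_U$ under every assignment to $P_U$. Regard all of these as subsets of the original $V$. Over all $\kappa$, this gives $n^{O(\ell)}$ sets, and~\eqref{eq:sometree} proves $(*)$. Each projection onto $\mathcal K$ is a semidefinite program of size $n^{O(\ell)}$, which gives the running time.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
Both proofs choose a random null model with a cheap solution. A fixed set is extremely unlikely to help with that null model, so a union bound applies to the whole family. We pad graphs with isolated nodes to reach size $n$.

\subsection{Series-Parallel Graphs}
We use wide versions of the diamond graphs that give lower bounds for tree embeddings~\cite{gnrs}.

\begin{theorem}\label{thm:planar}
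For all $N\ge n\ge4$, there is an $n$-node series-parallel graph, with equal edge capacities, on which every family of at most $N$ sets has quality $\Omega(\log n/\log\log N)$.
\end{theorem}
\begin{proof}
Let $b=\lceil16\log N\rceil$ and $r=\lfloor\log(n-2)/\log(2b)\rfloor$. Let $G_0$ be one edge, and obtain $G_{j+1}$ by replacing each edge of $G_j$ with $b$ parallel paths of length two. We call the edges of $G_j$ the \emph{links of level $j$}, and give them weight $b^{-j}$. Our graph is $G_r$, with capacities $b^{-r}$. It has at most $(2b)^r+2\le n$ nodes.

Color the two nodes of $G_0$ differently. At each replacement, give every new midpoint the color of one of the two ends of its link, chosen independently and uniformly. Call a link \emph{active} if its ends have different colors. The active links of each level have total weight $1$. Let $\lambda_{uv}$ be the weight of $uv$ if it is an active link, and zero otherwise. The two color classes show that $\opt\le1$, while the total penalty is $r+1$.

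Fix a set $A$. Let $s_j$ be the weight of the level-$j$ links that $A$ separates, and let $a_j$ be the weight of the active ones among them. Then $a_0=s_0$ and $s_r=\cut(A)$.

If $A$ separates a link, it separates exactly one link on each of the $b$ replacing paths. Otherwise, it separates either none or both of the links on each path, and such paths account for all of $s_{j+1}-s_j\ge0$. At most one link on each path is active, so these paths contribute at most $(s_{j+1}-s_j)/2$ to $a_{j+1}$.

Condition on the colors of $G_j$, and suppose that $A$ separates $k$ active links of level $j$. Their replacing paths contribute $b^{-j-1}\mathrm{Bin}(bk,1/2)$ to $a_{j+1}$. By Hoeffding's inequality, this exceeds $3a_j/4$ with probability at most $e^{-b/8}$; for $k=0$ it never does. So, with probability at least $1-re^{-b/8}$,
\[
a_{j+1}\le\tfrac34a_j+\tfrac12(s_{j+1}-s_j)\qquad\text{for all }j<r.
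\]
Summing these inequalities gives $\sum_ja_j\le4\cut(A)$.

Since $Nre^{-b/8}<1$, some coloring makes this bound hold for every member of the family. For that null model, a subfamily of total capacity $t$ avoids at most $4t$ of the penalty. Its price is at least $t+\max\{0,r+1-4t\}\ge(r+1)/4$, which proves the theorem.
\end{proof}

\subsection{Node Weights on the Hypercube}
We use two standard facts about $\{0,1\}^D$. Harper's inequality~\cite{harper} says that at least $|A|\log_2(2^D/|A|)$ edges leave a nonempty set $A$. Shearer's inequality~\cite{shearer} says that, for a random point $X$ and an independent uniform $k$-set $I$ of coordinates, the entropy of $X_I$, averaged over $I$, is at least $k/D$ times that of $X$.

\begin{theorem}\label{thm:cube}
For all $N\ge n\ge4$, there is a weighted $n$-node graph with the following property. If a family of at most $N$ sets has quality $\alpha$ for the null models $\lambda_{uv}=\lambda\pi_u\pi_v$, where $\lambda\in(0,1)$ and $\pi\ge0$, then $\alpha\log(2\alpha)=\Omega(\log n/\log\log N)$.
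\end{theorem}
\begin{proof}
Put $D=\lfloor\log_2(n-1)\rfloor$ and $k=2\lceil\log_2(16(\log N+3))\rceil\ge12$. Let $a$ be the largest positive integer such that
\[
16ab\le D,\qquad\text{where }r=\lceil4\log(2a)\rceil\text{ and }b=kr.
\]
If there is no such $a$, then $D/k=O(1)$ and the claim is trivial. Otherwise, it suffices to show that $\alpha\ge a/6$.

The graph is the hypercube $\{0,1\}^D$ with unit capacities, together with a root joined to every node of the cube with capacity $b$. Taking complements, we may assume that no member of the family contains the root.

Delete $r2^k$ independent random subcubes from the cube. Each is obtained by fixing a uniform $k$-set of coordinates to uniform values. Let $S$ be what remains, and let $\partial S$ be the number of cube edges leaving it.

\paragraph*{Step 1: The set $S$ has a small cut.}
We have $\E|S|=2^D(1-2^{-k})^{r2^k}\ge2^D4^{-r}$. One subcube contains a given end of an edge, but not the other end, with probability $2^{-k}k/D$. A union bound over the subcubes gives
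\[
\E\,\partial S\le\frac{kr}{1-2^{-k}}\,\E|S|\le2b\,\E|S|.
\]
The variable $|S|-\partial S/(4b)$ is at most $2^D$ and has mean at least $2^D4^{-r}/2$. It is therefore positive with probability at least $4^{-r}/2$. In that event, $S\ne\emptyset$ and $\cut(S)\le5b|S|$.

\paragraph*{Step 2: A fixed large set mostly misses $S$.}
Fix a subset $A$ of the cube with $|A|\ge2^{15D/16}$, and perform the deletions one at a time. Suppose that the surviving part $A'$ of $A$ still has more than $|A|/a$ points. Then $|A'|\ge2^{7D/8}$.

Let $X$ be uniform in $A'$, let $I$ be a uniform $k$-set, and let $2^{-Y}$ be the fraction of $A'$ that agrees with $X$ on $I$. Shearer's inequality gives $\E Y\ge7k/8$. Since $\Pr[Y>k+t]\le2^{-t}$, we also have
\[
\E Y\le k-\tfrac k2\Pr[Y<k/2]+\tfrac32.
\]
Hence $\Pr[Y<k/2]\le1/4+3/k\le1/2$. If $\xi$ is the fraction of $A'$ removed by the next subcube, then
\[
\E\min\{\xi,2^{-k/2}\}\ge2^{-k}\Pr[Y\ge k/2]\ge2^{-k-1}.
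\]

Once $|A'|\le|A|/a$, replace these truncated variables by the constant $2^{-k/2}$. We obtain $r2^k$ adapted variables in $[0,2^{-k/2}]$, each with conditional mean at least $2^{-k-1}$. By the Chernoff bound for adapted variables, their sum exceeds $r/4$, except with probability at most
\[
\exp(-r2^{k/2}/16)\le e^{-3r}/N.
\]
If the sum exceeds $r/4$, then either $|A'|$ has already dropped to $|A|/a$, or $|A\cap S|\le e^{-r/4}|A|$. In both cases $|A\cap S|\le|A|/a$.

\paragraph*{Step 3: Choosing the node weights.}
Since $e^{-3r}<4^{-r}/2$, some $S$ satisfies the conclusion of Step 1, and also that of Step 2 for every large member of the family. Then every member $A$ has
\[
\cut(A)\ge ab\,|A\cap S|.
\]
For large $A$, this follows from the edges to the root. For $|A|<2^{15D/16}$, Harper's inequality gives $\cut(A)\ge|A|D/16\ge ab|A|$.

Set $\lambda=2^{-D}$. Give weight $1$ to the nodes of $S$, weight $ab2^D$ to the root, and weight $0$ to all other nodes. The clustering $\{S,V\setminus S\}$ costs at most $5b|S|+|S|\le6b|S|$. On the other hand, every subfamily has price at least $ab|S|$. Indeed, each node of $S$ either lies in a chosen set, or stays with the root and incurs the penalty $ab$. Thus $\alpha\ge a/6$.
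\end{proof}

\section{Approximation Algorithms}\label{sec:alg}
In this section, $\exp(C\log^5n)\le N\le2^n$ and $K=(\log N)^{1/5}$.

\begin{theorem}\label{thm:cc}
For arbitrary nonnegative $c$ and $\lambda$, a randomized algorithm finds a clustering of expected cost $O(\log^{3/2}n/\log\log N)\cdot\opt$. Its expected running time is polynomial in $N$ and the input length.
\end{theorem}
\begin{proof}
Guess the largest capacity $\kappa$ of a pair separated by an optimal clustering. If that clustering cuts no edge, the connected components are optimal. Otherwise, contract the edges of capacity greater than $\kappa$, which preserves the optimum. Compute a pseudo-labeling of level $\ell$, with $n$ labels, that minimizes the expected value of~\eqref{eq:obj}. This value is at most $\opt$, and $\vol\le\opt+\kappa/2\le2\opt$.

Build the tree of Theorem~\ref{thm:tree}. For each $U$ with $\rho_U>1/8$, let $Q_U$ be the union of its children $T$ with $\rho_T\le1/8$. By (b), the nonempty sets $Q_U$ partition the nodes. An edge between two of them joins siblings of which at least one has $\rho>1/8$. So the capacity between these sets is at most $8W=O(\beta)\opt$.

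On $Q_U$ we have $\sigma^{P_U}\le1/8$ by (a). We cluster this set in independent rounds, in the manner of Kleinberg and Tardos~\cite{kt}. In each round, sample $z_{P_U}$, and sample $\vartheta$ uniformly from $[2/3,3/4]$. For each label $a$, form a new cluster from the unclustered nodes $v\in Q_U$ with $p_v(a)>\vartheta$. These clusters are disjoint.

Since $1-\max_ap_v(a)\le1-|p_v|_2^2$, Markov's inequality shows that each node is captured in a given round with probability at least $1/2$. Consider $u,v\in Q_U$. In expectation, at most two rounds begin with both unclustered.

Such a round separates them with probability at most $12\,\E|p_u-p_v|_1\le24d(u,v)$. If it puts them together, then $\Pr[z_u=z_v\mid z_{P_U}]\ge1/3$. It therefore puts them together with probability at most $3\Pr[z_u=z_v]$.

Overall, $u$ and $v$ are separated with probability at most $48d(u,v)$, and are together with probability at most $6\Pr[z_u=z_v]$. The expected cost is at most $8W+48\vol+6\opt=O(\beta)\opt$. Return the best clustering found over all guesses.
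\end{proof}

Giving the terminal pairs of a multicut instance a sufficiently large penalty yields the same ratio for multicut. The next result imposes a size constraint with no slack.

\begin{theorem}\label{thm:bisect}
Given a weighted graph and an integer $1\le k<n$, one can find a set of exactly $k$ nodes whose cut is within $O(\log^{3/2}n/\log\log N)$ of the minimum for that size. The running time is polynomial in $N$ and the input length.
\end{theorem}
\begin{proof}
Whether the minimum is zero is a subset-sum question about the sizes of the components, which is solvable in polynomial time. Assume that the minimum is positive, and construct all the trees in the proof of Theorem~\ref{thm:family}.

For one tree, consider the following choices. Each internal set $U$ receives an assignment to $P_U$ that extends the assignment of its parent. Each node receives a final label, which need not agree with these assignments. The choices determine sets $D_U$ and $R$ as in Section~\ref{sec:family}. The set $S'$ of nodes with final label $1$ is the symmetric difference of the $D_U$ and $R$. Hence
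\[
\cut(S')\le\sum_U\cut(D_U)+\sum_{v\in R}\cut(\{v\}).
\]

We minimize the right side, subject to $S'$ containing exactly $k$ original nodes, by dynamic programming on the tree. A state consists of a set $U$, an assignment to the pins of its parent, and the number of original nodes of $U$ in $S'$. Once the assignment to $P_U$ is chosen, the children are independent, and their tables combine by convolution. This takes time $2^\ell n^{O(1)}$.

The labels of an optimal set $S$ are one feasible choice. By~\eqref{eq:sometree}, they have value $O(\beta)\cut(S)$ in one of the trees. Return the best set found.
\end{proof}

\section{Related Work}
\paragraph*{Parametric Clustering}
The question of covering a parameter space with few solutions comes from Gan et al.~\cite{gan}, building on the LambdaCC framework~\cite{vgw}. Better ratios are known for restricted weights. Jafarov et al.~\cite{jkmm} obtain $3+2\log(1/a)$ on complete graphs whose positive weights lie in $[a,1]$ and whose negative weights are at least $a$. For balanced $k$-partitioning, bicriteria ratios $O(\sqrt{\log n\log k})$ are known in polynomial time~\cite{kns,bansal}. Theorems~\ref{thm:cc} and~\ref{thm:bisect} take more time, but allow arbitrary weights and exact sizes, respectively.

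\paragraph*{Trees That Approximate Cuts}
R\"acke~\cite{racke} obtained his decompositions, and an $O(\log n)$-approximation for minimum bisection, by duality from the tree embeddings of~\cite{frt}. The recent preprint~\cite{onetree} studies what a single tree can achieve. Section~\ref{sec:family} follows R\"acke's duality scheme, and its telescoping of logarithms follows~\cite{frt}. The difference is that our pieces need not have small diameter. It is enough that a few pins predict the labels in them.

\paragraph*{Subexponential Algorithms}
Arora, Barak and Steurer~\cite{abs} introduced the strategy of splitting a graph until its pieces have few small eigenvalues. They gave subexponential algorithms for unique games, small-set expansion and multicut, with guarantees in terms of the fraction of edges cut. Step 3 of Lemma~\ref{lem:heat} adapts their argument, in the continuous-time form of O'Donnell and Witmer~\cite{ow}.

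Rounding by conditioning is due to~\cite{brs,gs,rt}. Arora, Ge and Sinop~\cite{ags} combine it with geometric rounding for sparsest cut, and Manurangsi and Trevisan~\cite{mt} give mildly exponential trade-offs for that problem. Our factor $\sqrt{\log n}$ is that of Arora, Rao and Vazirani~\cite{arv}. We derive it from the speed of a random walk, a tool that Naor~\cite{naor} used to compare metric spectral gaps.

\section{Discussion and Future Work}
When one resolution parameter varies, logarithmically many clusterings give a constant ratio. When the whole null model varies, the ratio improves only with the double logarithm of the number of stored cuts. For graphs with a fixed excluded minor and $N\ge\exp(C\log^5n)$, we have determined this dependence up to a constant. For general graphs, subexponential families improve on the logarithmic guarantee by a power of $\log n$, while quasi-polynomial families cannot.

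The remaining factor $\sqrt{\log n}$ enters only through~\eqref{eq:speed}. We do not know whether $2^{n^\eta}$ cuts can give constant quality on every graph. Recent preprints~\cite{openai} show that constant-factor approximation of uniform sparsest cut is NP-hard, and that its basic semidefinite relaxation has a gap close to $\sqrt{\log n}$. Neither result excludes such a family. It is also open whether the factor $\log(2\alpha)$ in Theorem~\ref{thm:cube} is necessary, and whether planar graphs have polynomial families of constant quality when only node weights and the resolution vary.

\end{document}
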